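\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Trial}{\mathrm{Trial}}
\newcommand{\Search}{\mathrm{Search}}

\title{Bandits with Movement Costs against Moving Benchmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with metric movement costs when the benchmark may move as well. This is a metrical task system in which only the loss of the chosen state is revealed. For every finite metric we determine, up to a subpolynomial factor, both the competitive ratio and the regret against paths of a given length.

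On $k$ equally spaced points of $[0,1]$, with losses no larger than the spacing, the competitive ratio is $k^{o(1)}$ for every horizon $T\le\exp(k^{o(1)})$, and it is $\Omega(k)$ if the horizon is unrestricted. With losses in $[0,1]$, a single algorithm has regret $T^{o(1)}(\sqrt{kPT}+P^{1/3}T^{2/3})$ against all paths of length at most $P$, for every $P\ge1$. A benchmark that crosses the whole interval therefore costs essentially no more than a fixed arm.

As an application, a seller facing adversarial buyers with patience at most $\bar\tau$ can achieve regret $(\bar\tau P)^{1/3}T^{2/3+o(1)}$ against every price schedule of total variation at most $P$.
\end{abstract}

\section{Introduction}

In the bandit problem with movement costs, the arms are points of a metric space. The learner pays the loss of the arm she picks and the distance she travels to reach it, and she sees no other loss. Koren, Livni and Mansour \cite{KLMa} introduced the model as a step toward bandit problems with a state. For $k$ points on an interval they showed that the regret against the best fixed arm is $\widetilde\Theta(\sqrt{kT}+T^{2/3})$. They later treated all finite metrics \cite{KLMb}.

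In these results only the learner moves. Yet movement costs matter most when the good arms drift and have to be followed. The classical model for that situation is the metrical task system (MTS) \cite{BLS}, whose benchmark is the best \emph{path} in hindsight but whose algorithms see the entire loss vector. The two models are contrasted in \cite{KLMb}. We ask what can be achieved with the feedback of the first and the benchmark of the second.

The standard methods lose a polynomial factor, even on the interval. Traversal algorithms for MTS need only local feedback, but their competitive ratio is of order $k$. A path of length $P$ can change arms $kP$ times, so the switching bound of \cite{ACFS} gives regret $\widetilde O(k\sqrt{PT})$ even if the learner moves for free. For Lipschitz losses or prices this leads to $P^{1/4}T^{3/4}$. Both methods pay for a search of all $k$ arms whenever the benchmark takes a step.

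We show that against an oblivious adversary a step of the benchmark need only cost a search of its neighborhood. The competitive ratio on the interval is then $k^{o(1)}$. On a general metric it is governed by a parameter $\kappa$, which compares the cost of searching a set of arms with the cost of crossing it. The same parameter governs the $T^{2/3}$ term of the regret. On the interval, the rate of \cite{KLMa} holds up to a factor $T^{o(1)}$ against every path of bounded length. It grows at the optimal rate for longer paths, and the learner need not know the length.

Our main application is the pricing problem of \cite{FKLMZ,KLMa}, in which each buyer waits for the lowest price in a private window. There the seller competes with a fixed price. We compete with all price schedules, and keep the exponent $2/3$ for those of bounded variation.

Two limitations should be noted. Our upper and lower bounds differ by a subpolynomial factor, which we have not reduced to a polylogarithmic one. Also, the competitive bound and the regret bound are attained by different algorithms.

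\subsection{Related Work}

The closest results are the static bounds of \cite{KLMa,KLMb}. They extend the bounds for unit switching costs, which come from batching \cite{ADT} and from the lower bound of \cite{DDKP}. We use both of these tools.

With full information, the competitive ratio of MTS is $2k-1$ for deterministic algorithms \cite{BLS} and $O(\log^2k)$ for randomized ones \cite{BCLL}. Combining algorithms recursively along a random tree is due to Bartal et al.\ \cite{BBBT}. In \cite{ACEPS,CE} the algorithm has bandit access to a set of predictors, but it still sees the whole loss vector.

Switching regret for bandits goes back to \cite{ACFS}. Zhang \cite{Zhang} recently obtained $\widetilde O(\sqrt{SkT})$ against an oblivious adversary without knowing the number $S$ of switches. Three ideas in Section~\ref{sec:regret} also appear in that work: testing dyadic intervals for an improvement over a baseline, starting each test with almost all weight on the baseline, and paying for more aggressive learning out of improvements already found. That work has no metric, and each switch is charged for all $k$ arms. Corralling \cite{ALNS} combines bandit algorithms that run throughout the game, whereas we restart them repeatedly. Feeding one learner to the next as its baseline is a form of boosting, used for memory-bounded regret by Peng and Zhang \cite{PZ}. Our wealth update is the Prod rule with a skewed prior, as in \cite{EKMW}.

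Path-length bounds are known for bandits with convex losses \cite{Liu}. For stochastic Lipschitz bandits with free movement, \cite{NGV} obtains $\widetilde O(S^{1/3}T^{2/3})$, where $S$ counts significant shifts of the mean rewards. In pricing, \cite{PSTW} tracks a slowly changing value, and \cite{MAM} competes with price sequences when the patient buyers are i.i.d. We place no restriction on how the losses or buyers change over time.

\section{Setup and Formal Statement of Results}

\subsection{Bandits with a Moving Benchmark}

Let $(K,\Delta)$ be a metric space with $k\ge2$ arms and diameter at most $1$. An oblivious adversary fixes $\ell_1,\ldots,\ell_T:K\to[0,1]$. In round $t$ the learner, who knows $T$, picks $i_t\in K$ and observes only $\ell_t(i_t)$. For a path $u\in K^T$ let
\[
\Loss(u)=\sum_{t=1}^T\ell_t(u_t),\qquad P(u)=\sum_{t=2}^T\Delta(u_{t-1},u_t).
\]
The learner pays $\Cost=\Loss(i_{1:T})+P(i_{1:T})$. Define
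\[
\OPT=\min_u\{\Loss(u)+P(u)\},\qquad \Regret(u)=\E[\Cost]-\Loss(u).
\]
An algorithm is \emph{$\alpha$-competitive} at horizon $T$ if $\E[\Cost]\le\alpha(\OPT+1)$ for all admissible losses.

For $Z\subseteq K$, let $\mathrm{sep}(Z)$ and $\mathrm{diam}(Z)$ be the smallest and largest distance between distinct points of $Z$. Our bounds depend on
\[
\nu=\max_{|Z|\ge2}\frac{|Z|}{\mathrm{diam}(Z)},\qquad
\kappa=\max_{|Z|\ge2}\frac{|Z|\,\mathrm{sep}(Z)}{\mathrm{diam}(Z)}.
\]
The first is the local density familiar from graph bandwidth. The second is a scale-free version of the packing complexity of \cite{KLMb}. Always $2\le\kappa\le k\le\nu$. The grid $G_k=\{1/k,\ldots,1\}$ has $\nu=2k$ and $\kappa=2$, a grid in fixed dimension $d$ has $\kappa=\Theta(k^{1-1/d})$, and the uniform metric has $\nu=\kappa=k$.

The notation $\hO(\cdot)$ hides a factor
\[
(\log T)^{O(1)}\exp\big(O(\sqrt{\log\nu\cdot\log\log T})\big).
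\]
Our upper bounds are trivial when $\nu>T$, so this factor is at most $T^{o(1)}$. In statements about a continuum of arms, replace $\nu$ by $T$ in this factor.

\paragraph{Competitive ratio.}

\begin{theorem}\label{thm:comp}
Suppose that all losses lie in $[0,\lambda]$, where $0<\lambda\le1$. There is an algorithm (see Section~\ref{sec:comp}) such that for every path $u$,
\[
\E[\Cost]=\hO\big(\Loss(u)+(\kappa+\lambda\nu)(1+P(u))\big).
\]
In particular, it is $\hO(\kappa+\lambda\nu)$-competitive. If $T\ge4(\nu+\kappa/\lambda)$, every $\alpha$-competitive algorithm has $\alpha\ge(\kappa+\lambda\nu)/24$.
\end{theorem}

When $\lambda\le\mathrm{sep}(K)$, as in the continuous-time view of MTS, we have $\lambda\nu\le\kappa$, so the ratio is $\kappa$ up to the hidden factor. On $G_k$ it is $k^{o(1)}$ whenever $\log T=k^{o(1)}$. Some dependence on the horizon is unavoidable.

\begin{theorem}\label{thm:horizon}
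Let $k$ be even, $K=G_k$ and $\lambda=1/k$. For all sufficiently large $T$, every $\alpha$-competitive algorithm has $\alpha\ge k/24$.
\end{theorem}

\paragraph{Regret.}

\begin{theorem}\label{thm:regret}
There is an algorithm (see Section~\ref{sec:regret}) such that for every $P\ge1$ and every path with $P(u)\le P$,
\[
\Regret(u)=\hO\big(\sqrt{\nu PT}+(\kappa P)^{1/3}T^{2/3}\big).
\]
For every metric, every $P\ge1$ and every algorithm, there are losses and a path with $P(u)\le P$ such that $\Regret(u)=\Omega\big(\min\{T,\sqrt{\nu PT}+(\kappa P)^{1/3}T^{2/3}\}/\log T\big)$.
\end{theorem}

\paragraph{A continuum of arms.}
Give $[0,1]^d$ the $\ell_\infty$ metric. Call $\ell$ \emph{one-sided Lipschitz} if $\ell(y)\le\ell(x)+\|x-y\|_\infty$ whenever $y\le x$ coordinatewise. Every $1$-Lipschitz function qualifies.

\begin{theorem}\label{thm:lip}
Fix $d\ge1$. There is an algorithm such that for all one-sided Lipschitz losses $\ell_t:[0,1]^d\to[0,1]$, every $P\ge1$ and every path with $P(u)\le P$,
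\[
\Regret(u)=\hO\big(P^{1/(d+2)}\,T^{(d+1)/(d+2)}\big).
\]
\end{theorem}

\subsection{Adaptive Pricing}

We use the model of \cite{KLMa}. By day $t$ the seller must have announced prices $p_1,\ldots,p_{t+\bar\tau}\in[0,1]$, where $\bar\tau\ge1$. Buyer $t$ has a value $v_t$ and a patience $\tau_t\le\bar\tau$, both fixed in advance by an adversary. She pays $\min\{p_t,\ldots,p_{t+\tau_t}\}$ if this is at most $v_t$, and pays nothing otherwise. The seller observes this payment on day $t$. Let $\mathrm{Rev}(p)$ be the total payment of the $T$ buyers under the schedule $p$.

\begin{theorem}\label{thm:pricing}
There is a pricing algorithm (see Section~\ref{sec:pricing}) such that for all buyers, every $P\ge1$ and every schedule $p^*$ with $\sum_t|p^*_{t+1}-p^*_t|\le P$,
\[
\mathrm{Rev}(p^*)-\E[\mathrm{Rev}(p)]=\hO\big((\bar\tau P)^{1/3}T^{2/3}\big).
\]
\end{theorem}

The exponents of $P$ and $T$ in Theorems~\ref{thm:lip} and~\ref{thm:pricing} are optimal. To see this, apply the static lower bounds of \cite{BMSS,Kle,KL} independently on $\lceil P\rceil$ equal epochs.

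\section{Overview of the approach and techniques}

\paragraph{A shallow tree of restartable algorithms.}
We arrange the arms in a tree and build the algorithm of each node from those of its children. Suppose that a node has $b$ children, and that starting the algorithm of a child costs $N$. The parent must pay about $bN$ to find the right child. The difficulty is to keep the factor $b$ from also multiplying the cost of following the benchmark \emph{inside} that child. We give two ways of combining algorithms that multiply this cost only by a power of $\log T$. A tree of depth $h$ then loses $(\log T)^{O(h)}$ in the recursion and $\nu^{O(1/h)}$ in approximating the metric. Balancing the two gives the factor hidden in $\hO$.

\paragraph{Finding the time scale.}
For the competitive bound we give a child a fixed budget and see how long it lasts. A short life may mean that the child is wrong, or that every child is expensive at the moment. We therefore set a target duration, which doubles after each success and halves after each failure. About half of all attempts must then fail. The right child usually succeeds, except on $O(\log T)$ attempts for each budget that the benchmark spends. A bandit algorithm that chooses among the children fails about as rarely as the right child does, and this bounds the number of attempts.

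\paragraph{Boosting a small gain.}
For the regret bound we cannot afford to multiply the loss of the benchmark. Suppose that some baseline has large regret. Then there are many dyadic intervals on which the benchmark beats it by more than the cost of starting a child. A \emph{scout} tries one child per interval, trains it on a random sample of the rounds, and recommends it as evidence of a gain accumulates. Scouts recover a $1/\mathrm{polylog}(T)$ fraction of the regret. Their recommendations become the next baseline, and we repeat. Early baselines are poor, so early stages receive few samples.

\paragraph{Controlling movement.}
In the regret algorithm, a node of diameter about $r$ changes child at most once every $r/\mu$ rounds. As in \cite{KLMa}, each level then contributes $O(\mu)$ movement per round. One more application of the combining theorem selects $\mu$.

\section{A Shallow Random Tree}\label{sec:tree}

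In the upper bounds we assume that $\nu\le T$ and that $T$ exceeds an absolute constant. We put $L=3\lceil\log_2T\rceil$ and freely absorb absolute constants into extra factors of $L$. Let
\[
h=\big\lceil\sqrt{\log_2\nu/\log_2L}\,\big\rceil,\qquad
\beta=2^{\lceil(\log_2\nu)/h\rceil},\qquad r_j=\beta^{j-h}.
\]
Any fixed power of $\beta L^h$ is $\hO(1)$.

For $0\le j\le h$, let $Y_j$ be a maximal subset of $K$ with pairwise distances greater than $r_j$. Distinct arms are at distance at least $2/\nu>r_0$, so $Y_0=K$. Also $|Y_h|=1$. The nodes at level $j$ are the points of $Y_j$. We choose parents by the random partition of \cite{CKR,FRT}. Independently for each $j\ge1$, draw a uniform radius in $[r_j,2r_j]$ and a uniform ordering of $Y_j$. The parent of $y\in Y_{j-1}$ is the first point of $Y_j$ within that radius of $y$. Delete the nodes that have no arm below them. All descendants of a level-$j$ node are within distance $4r_j$ of it.

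Fix a power of two $\mu\le1$, and let
\[
B_j=\max\{2,r_j/\mu\},\qquad D_\mu=\nu+\kappa/\mu.
\]
The \emph{size} $N_v$ of a level-$j$ node $v$ is the least power of two that is at least $\max\{B_{j+1},\sum_aN_a\}$, where $a$ ranges over the children of $v$. For arms $x\ne y$, let $\Delta_\cT(x,y)$ be the size of their least common ancestor. This defines a metric, and we write $P_\cT(u)$ for the length of a path in it.

\begin{lemma}\label{lem:tree}
The children of a node have at most $L$ distinct sizes. The root has size $\hO(D_\mu)$. Every path satisfies $\E[P_\cT(u)]\le\hO(D_\mu)P(u)$.
\end{lemma}

\begin{proof}
By induction, a level-$j$ node with $m$ leaves has size between $B_{j+1}$ and $2^jmB_{j+1}$. Since $2^hk\le2T^2$, the first claim follows.

Let $v$ be a level-$j$ node with at least two leaves, and let $n_i$ count its descendants at level $i\le j$, with $n_j=1$. They lie in a set of diameter at most $8r_j$ and are $r_i$-separated. Hence $n_i\le8\nu r_j$ and $n_i\le8\kappa r_j/r_i$. Unrolling the definition of size gives
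\begin{equation}\label{eq:size}
N_v\le2^h\sum_{i\le j}n_iB_{i+1}\le2^h(h+1)(16\nu+8\beta\kappa/\mu)\,r_j=\hO(D_\mu)\,r_j .
\end{equation}
This proves the second claim.

Two points $y,y'\in Y_{j-1}$ get different parents with probability at most $L\Delta(y,y')/r_j$. Indeed, sort $Y_j$ by distance to $\{y,y'\}$. For the $m$-th point to be the first to capture one of them, and to miss the other, two things must happen. The radius must fall in a fixed interval of length at most $\Delta(y,y')$, and the point must precede the $m-1$ closer points in the random order. The probability is at most $\Delta(y,y')/(mr_j)$, and we sum over $m\le k$.

Now fix arms $x\ne y$ with level-$j$ ancestors $x_j,y_j$, and let $e_j=r_j\Pr(x_j\ne y_j)$. We have $e_0\le\Delta(x,y)$ and
\[
e_j\le L\,\E[\Delta(x_{j-1},y_{j-1})]\le L\big(\Delta(x,y)+8e_{j-1}\big).
\]
Thus $e_j\le(9L)^j\Delta(x,y)$. By \eqref{eq:size}, $\E[\Delta_\cT(x,y)]\le\hO(D_\mu)\sum_{j=1}^h\beta e_{j-1}=\hO(D_\mu)\Delta(x,y)$.
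\end{proof}

\section{The Nested Trials Algorithm}\label{sec:comp}

This section proves the upper bound of Theorem~\ref{thm:comp}. Build the tree with $\lambda\le\mu<2\lambda$, condition on it, and measure all costs in units of $\mu$. Losses are then at most $1$, and a move between two leaves of a level-$j$ node costs at most $8B_j$.

We use \textsc{Exp3} in the following form \cite[Theorem 3.1]{BC}. With $b$ arms, $n$ steps and losses in $[0,1]$ that may depend on the past, its expected total loss exceeds that of any fixed arm by at most $\sqrt{2nb\ln b}$.

\begin{framed}
\noindent\textbf{Algorithm 1: Nested Trials.} Run $\Trial(\text{root})$ repeatedly until round $T$. Every call uses fresh randomness.

\smallskip\noindent$\Trial(v)$: If $v$ is a leaf, play it until the accumulated loss reaches $N_v$. Otherwise, for each size $N$ that occurs among the children of $v$, run $\Search(v,N)$ twice.

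\smallskip\noindent$\Search(v,N)$: Start \textsc{Exp3} on the children of size $N$ with horizon $n=L^2N_v/N$, and set $s=0$. Repeat $n$ times:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Draw a child $a$ from \textsc{Exp3} and run $\Trial(a)$, interrupting it after $2^s$ rounds.
\item If it lasted $2^s$ rounds, report loss $0$ and increase $s$ by one. Otherwise report loss $1$ and decrease $s$ by one.
\end{enumerate}
\end{framed}

Every trial lasts at least one round, so $s$ is never negative.

\begin{lemma}\label{lem:budget}
A trial of a level-$j$ node $v$ costs at most $L^{4j+1}N_v$.
\end{lemma}

\begin{proof}
At a leaf the cost is at most $N_v+1$. At level $j\ge1$, one step of $\Search(v,N)$, including the move that begins it, costs at most $L^{4j-3}N+8B_j\le(L^{4j-3}+8)N$. There are at most $2L$ searches, each with $L^2N_v/N$ steps.
\end{proof}

\subsection{Trials outlast quiet intervals}

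Fix a path $u$. The \emph{charge} of an interval $I$ of rounds is $\sum_{t\in I}\ell_t(u_t)+P_\cT(u|_I)$. Call $I$ \emph{$v$-quiet} if $u$ stays below $v$ during $I$ and the charge of $I$ is less than $N_v$. Subintervals of quiet intervals are quiet.

If $u$ stays below $v$ on an interval of charge $C$, then that interval splits into at most
\begin{equation}\label{eq:pieces}
1+2C/N_v
\end{equation}
$v$-quiet pieces. To see this, note that single rounds are quiet, and take maximal pieces from left to right. Each piece but the last has charge at least $N_v$ once the next round is added to it. Each term of the charge belongs to at most two of these extended pieces.

\begin{lemma}\label{lem:survive}
If $\Trial(v)$ starts at the first round of a $v$-quiet interval $I$, then with probability at least $15/16$ it plays every round of $I$.
\end{lemma}

\begin{proof}
For a leaf this holds with certainty. Let $v$ be internal, and assume the claim for its children. A move between two children is charged $N_v$, so during $I$ the path stays below one child $a$. Let $N=N_a$. It suffices to show that a call of $\Search(v,N)$ that starts in $I$ stops short of the end of $I$ with conditional probability at most $1/4$, since there are two such calls.

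By \eqref{eq:pieces}, $I$ splits into at most $3N_v/N=3n/L^2$ pieces that are $a$-quiet. A step that starts at round $t$ with exponent $s$ has the \emph{window} $[t,t+2^s)$. Call the step \emph{live} if $t\in I$. At a live step, define the loss of each child as the indicator that a fresh trial of it would stop short of the end of the window. Here we extend the losses by zero beyond round $T$. At other steps give every child loss $0$. Feeding these losses to \textsc{Exp3} does not change the live steps. Let $F$ be its total loss.

If a live window lies inside one piece, then by induction $a$ has conditional expected loss at most $1/16$. Every other live window contains the last round of some piece. Two steps with the same exponent $s$ start at least $2^{s-1}$ rounds apart, because returning to $s$ requires a success at exponent $s$ or $s-1$. Hence a given round lies in at most two windows with exponent $s$. Fewer than $L$ exponents can be reached within $T$ rounds. So at most $2L\cdot3n/L^2$ live windows are not inside a piece.

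The number $b$ of children of size $N$ satisfies $b\le N_v/N=n/L^2$ and $\ln b\le L$. Therefore
\[
\E[F]\le\frac n{16}+\frac{6n}L+n\sqrt{\frac2L}\le\frac n{10}.
\]
If the search stops short of the end of $I$, all $n$ steps are live, and the final exponent is $n-2F\le L$. Then $F\ge0.4n$, which has probability at most $1/4$ by Markov's inequality.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:comp}]
Let $v$ be the root and $C$ the charge of $[1,T]$. Split $[1,T]$ into $v$-quiet pieces by \eqref{eq:pieces}. By Lemma~\ref{lem:survive}, each trial completes the piece in which it starts with conditional probability at least $15/16$. The expected number of trials is thus at most $\frac{16}{15}(1+2C/N_v)$. Each costs $\hO(N_v)$ by Lemma~\ref{lem:budget}, including its initial move. In the original units the expected cost is $\hO(\mu N_v+\Loss(u)+\mu P_\cT(u))$. Average over the tree using Lemma~\ref{lem:tree}, and note that $\mu D_\mu\le\kappa+2\lambda\nu$.
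\end{proof}

\section{The Boosted Scouts Algorithm}\label{sec:regret}

We first prove a general theorem on combining learners, and then apply it along the tree.

A \emph{task} assigns to each \emph{strategy} a cost in $[0,1]$ and a feedback that includes this cost. Later, a task will be a batch of rounds and a strategy will be a deterministic rule for playing the batch. A learner \emph{proposes} a strategy as a function of its random seed and the feedback it has received. We may play its proposal without giving it the feedback, in which case its state is unchanged.

We are given $b$ families of learners $\cA_a(\sigma)$, $0<\sigma\le1$, which are not told the number of tasks. Family $a$ has a size $N_a\ge1$, and there are at most $L$ distinct sizes. Let $\bar N=\sum_aN_a$. For a sequence such as $c_t$, we write $c(I)=\sum_{t\in I}c_t$.

Fix a sequence of $n\le T$ tasks. A \emph{benchmark} consists of costs $\ell^*_t\in[0,1]$, penalties $c_t\ge0$ with total $c$, and a partition of $[n]$ into $S$ intervals, called \emph{segments}, each labeled by a family. Regret means total cost minus the corresponding total of $\ell^*_t$. We require the following property.
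\begin{quote}
$(*)$ Let $I$ be a subinterval of a segment of length greater than one with label $a$. Let $I'\subseteq I$ and $0<\sigma\le1$. With probability at least $1-T^{-2}$, a fresh $\cA_a(\sigma)$ run on the tasks in $I'$ has regret at most $\sigma|I'|+(N_a+c(I))/\sigma$.
\end{quote}

\begin{theorem}\label{thm:combine}
There are learners, depending only on the families and the stated parameters, with the following guarantees. Each holds for any fixed benchmark with probability at least $1-T^{-2}$.
\begin{enumerate}[nosep,label=(\roman*)]
\item Given $\eps\in(0,1]$ but not $n$, the regret is at most $L^{21}\big(\eps n+(S\bar N+c)/\eps\big)$.
\item Given $n$, the regret is at most $L^{22}\sqrt{n(\bar N+c)}$ if $S=1$.
\end{enumerate}
\end{theorem}

The important feature is that the coefficient of $c$ does not depend on the number of families.

Both parts use one construction. In case (i) the only \emph{accuracy} is $\eps$. In case (ii) set $\eps=\sqrt{\bar N/n}$, and let the accuracies be the numbers $2^i\eps\le1$ with $i\ge0$. The regret never exceeds $n$. So we may assume that $\bar N\le T$, and in case (ii) that $\bar N+c\le n$.

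The learner is a chain of $M=2L^7$ \emph{stages}. With $\theta=L^{-6}$, stage $m$ has the rate
\[
\rho_m=\tfrac12(1+\theta/2)^{m-M}.
\]
Every task enters stage $1$ with a fixed default strategy as its proposal. A stage either plays the task, or passes it on with a possibly different proposal. It learns nothing about a task that it passes on. A task passed on by stage $M$ is played with the proposal it carries.

Let $Q=L^3$. A stage of rate $\rho$ has one \emph{scout} for each triple $q=(N,\delta,H)$ consisting of a size $N$, an accuracy $\delta$ and a power of two $H\le T$, provided that the parameters
\[
\eta_q=\delta/N,\qquad\gamma_q=\delta\eta_qH,\qquad\sigma_q=1/(\eta_qH)
\]
satisfy $\eta_qH\ge8$ and $\gamma_q\le\rho/(2Q)$. There are at most $Q$ scouts. The scout cuts the tasks that reach its stage into consecutive \emph{blocks} of $H$ tasks. Its \emph{menu} consists of the $b_q$ families of size $N$ and $b'_q$ idle entries, where
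\[
b'_q=0\ \text{ in case (i)},\qquad b'_q=\lceil L^6n\gamma_q/(H\rho)\rceil\ \text{ in case (ii)}.
\]
Let $k_q=b_q+b'_q$. The scout keeps a distribution $\pi_q$ on its menu, initially the uniform distribution $\mathrm{unif}$.

\begin{framed}
\noindent\textbf{Algorithm 2: one stage of Boosted Scouts.} For each incoming task and proposal:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Each scout whose block begins draws an entry from $\pi_q$. If the entry is a family $a$, the scout becomes \emph{active}, creates a fresh copy of $\cA_a(\sigma_q)$, and sets its \emph{wealth} to $w_q=1/T$.
\item Draw one outcome. For each scout $q$, the outcomes $\mathrm{train}(q)$ and $\mathrm{sample}(q)$ each have probability $\gamma_q$. The outcome $\mathrm{pass}$ has probability $1-\rho$, and $\mathrm{play}$ has the remaining probability.
\item On $\mathrm{train}(q)$ with $q$ active, play the proposal of its copy and give that copy the feedback. On $\mathrm{pass}$, pass the task on. It carries the proposal of the copy of each active scout $q$ with probability $w_q/Q$, and otherwise the incoming proposal. In all other cases, play the incoming proposal.
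\item Each active scout sets $z_q=\text{cost}/\gamma_q$ on $\mathrm{sample}(q)$, $z_q=-\text{cost}/\gamma_q$ on $\mathrm{train}(q)$, and $z_q=0$ otherwise. It updates $w_q\leftarrow w_q(1+\eta_qz_q-2/H)$.
\item An active scout becomes inactive when its block ends, when $w_q<e^{-2L^2}$, or when $w_q\ge1$. The last event is a \emph{success}. On a success with entry $a$, it updates
\[
\pi_q\leftarrow\big(k_q\pi_q+\tfrac12\mathbf 1_a+\tfrac12\mathrm{unif}\big)/(k_q+1).
\]
\end{enumerate}
\end{framed}

For the analysis we fix one accuracy $\delta$. In case (i) it is $\eps$. In case (ii) it is the largest accuracy not exceeding $\sqrt{(\bar N+c)/n}$. Put
\[
\cE=\delta n+c/\delta+S\bar N/\eps .
\]
In case (ii) we have $\cE\le4\sqrt{n(\bar N+c)}$. In both cases it therefore suffices to bound the regret by $L^{21}\cE$. We will use that $\sqrt n\le\cE$, and that every scout satisfies $1/\eta_q\le b_q/\eta_q\le\bar N/\eps\le\cE$.

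Until Section~\ref{sec:boost} we study one stage, conditioned on all the randomness of the earlier stages. The tasks that reach it and their proposals are then fixed. Renumber these tasks consecutively, and move the penalty of each missing task to the next one that arrives, if there is one. Property $(*)$ is preserved, and the length, the total penalty and the number of segments do not increase. We keep $n$, $c$ and $S$ as upper bounds on them.

Let $y_t$ be the cost of the incoming proposal on task $t$, and $x_{q,t}$ the cost of the proposal of scout $q$'s copy. The latter is determined before the outcome for task $t$ is drawn. Write $\E_t$ for expectation conditioned on everything before that draw. For an active scout,
\begin{equation}\label{eq:moments}
\E_t[z_{q,t}]=y_t-x_{q,t},\qquad|\eta_qz_{q,t}|\le\frac{\eta_q}{\gamma_q}\le\frac18,\qquad
\E_t[(\eta_qz_{q,t})^2]\le\frac{2\eta_q^2}{\gamma_q}\le\frac2H .
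\end{equation}

\subsection{Witnesses of regret}

Let $g_t=y_t-\ell^*_t-c_t/\delta\le1$. Consider a segment $\Sigma$ whose label $a$ has size $N$, and put
\[
\eta=\delta/N,\qquad W=L/\eta,\qquad\bar H=\rho/(2Q\delta\eta).
\]
A dyadic interval $I\subseteq\Sigma$ of length at most $\bar H$ is \emph{rich} if $g(I)\ge W$. A \emph{witness} is a rich interval that contains no smaller rich interval. A witness has length at least $W$, so it is a block of the scout $(N,\delta,|I|)$.

\begin{lemma}\label{lem:count}
If $\Sigma$ contains $J$ witnesses, then $g(\Sigma)\le W\big(2|\Sigma|/\bar H+L(J+1)\big)$. Every prefix $I_0$ of a witness satisfies $g(I_0)\ge-LW$.
\end{lemma}

\begin{proof}
The first claim is trivial if $\bar H<1$. Otherwise, partition $\Sigma$ into maximal dyadic intervals of length at most $\bar H$. There are at most $2|\Sigma|/\bar H+L$ of them. Repeatedly halve any part that strictly contains a witness. This takes at most $J\log_2T$ splits. Each final part is either not rich, or is a witness. The sum over a witness is less than $2W$, since neither of its halves is rich. Adding over the parts gives the first claim.

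For the second claim, the complement of a nonempty prefix in a witness is a union of at most $\log_2T$ smaller dyadic intervals, none of which is rich.
\end{proof}

\begin{lemma}\label{lem:success}
Let $I\subseteq\Sigma$ be a witness of length $H$. If the scout $q=(N,\delta,H)$ draws $a$ at the start of $I$, it succeeds in $I$ with conditional probability at least $1/2$.
\end{lemma}

\begin{proof}
Omit the index $q$. Let the training of the copy and the wealth update continue to the end of $I$, ignoring the two thresholds. Let $I'$ be the set of tasks in $I$ with outcome $\mathrm{train}$. It is independent of the seed of the copy. Define
\[
\xi_t=\frac\eta\gamma\big(y_t\mathbf 1\{\mathrm{sample}\}-\ell^*_t\mathbf 1\{\mathrm{train}\}\big),
\qquad\text{so that}\qquad
\eta z_t=\xi_t-\frac\eta\gamma(x_t-\ell_t^*)\mathbf 1\{t\in I'\}.
\]
The $\xi_t$ are independent, with means $\eta(y_t-\ell^*_t)$ and total variance at most $2$. Each of the following events fails with probability at most $1/16$.
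\begin{enumerate}[nosep,label=(\alph*)]
\item $|I'|\le16\gamma H$. This is Markov's inequality.
\item For every prefix $I_0$, $\sum_{t\in I_0\cap I'}(x_t-\ell^*_t)\le\sigma|I'|+(N+c(I_0))/\sigma$. This follows from $(*)$ and a union bound.
\item For every prefix $I_0$, $\xi(I_0)\ge\E[\xi(I_0)]-6$. This is Kolmogorov's inequality.
\item $\sum_{t\in I}(\eta z_t-2/H)^2\le80$. By \eqref{eq:moments}, the sum has mean at most $5$.
\end{enumerate}
Suppose that all four hold. Since $\sigma\gamma=\delta=\eta N$ and $\sigma\eta H=1$, events (a)--(c) give $\eta z(I_0)\ge\eta g(I_0)-23$. By (d) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the wealth after $I_0$ satisfies
\[
\ln w\ge-\ln T+\eta g(I_0)-105 .
\]
By Lemma~\ref{lem:count} this is at least $-2L^2$ for every prefix. For $I_0=I$ it is at least $L-\ln T-105\ge0$. So the wealth reaches the upper threshold and never falls below the lower one.
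\end{proof}

\subsection{The effect of one stage}

Let $s_q$ be the number of successes of scout $q$, and define
\[
V=\frac1Q\sum_q\frac{s_q}{\eta_q},\qquad G=\sum_t(y_t-\ell^*_t).
\]
Let $G'$ be the regret of the outgoing proposals on the tasks that the stage passes on. Let $C$ be the regret on the tasks that it plays.

\begin{lemma}\label{lem:stage}
With probability at least $1-T^{-3}$,
\begin{align}
G&\le L^6V+L^{13}\cE/\rho,\label{eq:s1}\\
G'&\le(1-\rho)(G-V)+L^2\cE,\label{eq:s2}\\
C&\le\rho(G+V/2)+L^7\cE.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
We use at most $3Q+2$ concentration bounds, each of which fails with probability at most $e^{-L}\le T^{-4}$. Two are Azuma's inequality. The others use the fact that $\sum_iZ_i\le L$, except with probability $e^{-L}$, whenever $\E[e^{Z_i}\mid\text{past}]\le1$. For $X_i\in[0,1]$ with conditional means $\bar X_i$, this fact gives each of
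\begin{equation}\label{eq:chernoff}
\sum_iX_i\ge\tfrac12\sum_i\bar X_i-L,\qquad\sum_iX_i\le2\sum_i\bar X_i+L .
\end{equation}

\emph{Proof of \eqref{eq:s1}.}
Fix a scout $q=(N,\delta,H)$ with our chosen accuracy. Let $J_q$ count the witnesses of length $H$ in segments whose label has size $N$. The update in step (5) keeps every entry of $\pi_q$ at least $1/(2k_q)$. For a block inside such a segment, with label $a$, put
\[
X=\frac{\mathbf 1\{\text{the scout draws $a$ and succeeds}\}}{2k_q\pi_q(a)}\in[0,1].
\]
On a witness, Lemma~\ref{lem:success} gives $\bar X\ge1/(4k_q)$. So $\sum X\ge J_q/(8k_q)-L$ by \eqref{eq:chernoff}.

A success in the block changes $\ln\pi_q(a)$ by at least $\ln(1+X)-\ln(1+1/k_q)\ge X/2-1/k_q$. Without a success, $X=0$ and $\pi_q$ is unchanged. The total increase over the blocks of one segment is at most $\ln(2k_q)\le L$. Hence $\frac12\sum X\le SL+s_q/k_q$, and so
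\[
J_q\le16s_q+24LSk_q .
\]
Since $S=1$ whenever $b'_q>0$, we have $Sk_q/\eta_q\le2S\bar N/\eps+L^6\delta n/\rho\le L^6\cE/\rho$. Summing Lemma~\ref{lem:count} over the segments, with $2W/\bar H=4L^4\delta/\rho$, now gives
\[
G\le\frac c\delta+\frac{4L^4\delta n}\rho+\frac{L^2S\bar N}\eps+L^2\sum_q\frac{J_q}{\eta_q}
\le16L^5V+\frac{25L^{12}\cE}\rho .
\]
Here the sum is over the scouts of accuracy $\delta$.

\emph{Proof of \eqref{eq:s2}.}
For any scout, let $w_{q,t}$ be its wealth before the outcome for task $t$ if it is active, and set $w_{q,t}=z_{q,t}=0$ otherwise. Then $0\le w_{q,t}<1$. The wealth stays positive, and the initial wealths of all blocks sum to at most $1$. Telescoping within blocks gives
\[
\sum_tw_{q,t}(\eta_qz_{q,t}-2/H)\ge s_q-1 .
\]
By \eqref{eq:moments} and the inequality $e^x\le1+x+x^2$ for $x\le1$,
\[
\E_t\exp(w_{q,t}\eta_qz_{q,t})\le\exp\big(w_{q,t}\eta_q(y_t-x_{q,t})+2w_{q,t}/H\big).
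\]
The concentration fact above therefore yields $\sum_tw_{q,t}(y_t-x_{q,t})\ge(s_q-1-L)/\eta_q$. The contribution of task $t$ to $G'$ lies in $[-1,1]$ and has conditional mean
\[
(1-\rho)\Big(y_t-\ell^*_t-\frac1Q\sum_qw_{q,t}(y_t-x_{q,t})\Big).
\]
By Azuma's inequality, $G'\le(1-\rho)(G-V)+(L+1)\cE+2\sqrt{2nL}$, which gives \eqref{eq:s2}.

\emph{Proof of \eqref{eq:s3}.}
Add $\sum_q\gamma_qz_{q,t}-\rho(y_t-\ell^*_t)$ to the contribution of task $t$ to $C$. The result has conditional mean zero and absolute value at most $3$. By Azuma's inequality,
\[
C\le\rho G-\sum_q\gamma_q\sum_tz_{q,t}+L\cE .
\]
Let $A_q$ count the blocks in which scout $q$ draws a family. In such a block its wealth starts at $1/T$ and ends above $\frac12e^{-2L^2}$. Since $\ln(1+x)\le x$, the sum of $\eta_qz_{q,t}$ over the block is at least $-2L^2$. Thus
\[
C\le\rho G+2L^2\sum_q\frac{A_q\gamma_q}{\eta_q}+L\cE .
\]
In case (i), $A_q\le n/H+1$. So $A_q\gamma_q/\eta_q\le\eps n+1/\eta_q\le\cE$, and \eqref{eq:s3} follows.

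In case (ii), each success adds at most $1/k_q$ to the probability of drawing a family. That probability is therefore always at most $(b_q+s_q)/b'_q$. By \eqref{eq:chernoff},
\[
A_q\le\frac{2n(b_q+s_q)}{Hb'_q}+L+2,\qquad\text{so}\qquad
\frac{A_q\gamma_q}{\eta_q}\le\frac{2\rho s_q}{L^6\eta_q}+2L\cE .
\]
Summing over scouts gives $C\le\rho G+4\rho V/L+5L^6\cE$, and again \eqref{eq:s3} follows.
\end{proof}

\subsection{Boosting}\label{sec:boost}

\begin{proof}[Proof of Theorem~\ref{thm:combine}]
With probability at least $1-T^{-2}$, Lemma~\ref{lem:stage} holds in all stages. Write $G_{m-1},G_m,V_m,C_m$ for the quantities $G,G',V,C$ of stage $m$. The regret of the learner is $G_M+\sum_mC_m$.

Let $U_m=\rho_m\max\{G_m,0\}$. By \eqref{eq:s1}, $V_m\ge\theta G_{m-1}-L^7\cE/\rho_m$. Substituting in \eqref{eq:s2} gives
\[
U_m\le(1-\theta)(1+\theta/2)U_{m-1}+2L^7\cE\le(1-\theta/2)U_{m-1}+2L^7\cE .
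\]
Since $U_0\le\rho_0T\le1$, we get $U_m\le4L^{13}\cE$ for every $m$.

As $\rho_m\le1/2$, inequality \eqref{eq:s2} also gives $V_m/2\le(1-\rho_m)G_{m-1}-G_m+L^2\cE$. Together with \eqref{eq:s3}, this yields
\[
C_m\le\rho_m(2-\rho_m)G_{m-1}-\rho_mG_m+2L^7\cE .
\]
Sum over $m$ and add $G_M$. Each $G_m$ receives a coefficient in $[0,4\rho_m]$. So the regret is at most $4\sum_{m=0}^MU_m+2ML^7\cE\le L^{21}\cE$.
\end{proof}

\subsection{Concluding the proof}

Fix the tree of Section~\ref{sec:tree}. Call a sequence of arms \emph{slow} if every move between leaves whose least common ancestor has level $i$ takes place after a round divisible by $B_i$. Such a move has length at most $8r_i\le8\mu B_i$. A slow sequence of $n$ arms therefore has length at most $8h\mu n$.

\begin{lemma}\label{lem:recursion}
For every level-$j$ node $v$ and every $\sigma\in(0,1]$ there is a learner $\cA_v(\sigma)$ that plays a slow sequence of leaves of $v$ and is not told the number $n\le T$ of rounds. For any losses and any path $u$ below $v$, with probability at least $1-T^{-2}$,
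\[
\sum_{t=1}^n\big(\ell_t(i_t)-\ell_t(u_t)\big)\le\sigma n+L^{43j}\,\frac{N_v+P_\cT(u)}\sigma .
\]
\end{lemma}

\begin{proof}
A leaf plays itself. For $j\ge1$, put $B=B_j$ and $R=L^{43(j-1)}$. A task is a batch of $B$ rounds. A strategy is a deterministic rule for playing the batch slowly below one child. Its cost is its average loss, and its feedback is the list of losses it observes. The families are the learners of the children, with sizes $RN_a/B\ge1$. A copy is only ever trained on whole batches, and $B_i$ divides $B$ for $i\le j$. So its proposals are valid strategies, and the combined play is slow.

Let $\ell^*_t$ be the average loss of $u$ in batch $t$. Let $c_t$ be $R/B$ times the $\Delta_\cT$-length of the moves of $u$ that end in that batch. A batch in which $u$ visits more than one child is a segment by itself. Group the other batches into maximal runs spent below one child, and label each run by its child. Restricting a path to a subset of the rounds cannot increase its length, so the induction hypothesis gives $(*)$.

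If $u$ changes child $x$ times, then $S\le2x+1$ and $xN_v\le P_\cT(u)$. Since $\sum_aN_a\le N_v$, we obtain $S\bar N+c\le R(N_v+3P_\cT(u))/B$. Apply Theorem~\ref{thm:combine}(i) with $\eps=\sigma/L^{21}$ to the complete batches and multiply by $B$. The last incomplete batch adds at most $B\le N_v$.
\end{proof}

It remains to choose $\mu$ without knowing the path. With the continuum in mind, we let the set of arms depend on $\mu$.

\begin{lemma}\label{lem:top}
Let $\mu_0\in[1/T,1]$ be a power of two. For each power of two $\mu\in[\mu_0,1]$, let $K_\mu$ be a finite subset of a common metric space of diameter at most $1$, with $|K_\mu|\ge2$ and $\nu(K_\mu)\le T$. Put $D_\mu=\nu(K_\mu)+\kappa(K_\mu)/\mu$ and $D=\max_\mu D_\mu$. There is an algorithm such that for every $\mu$ and every path $u$ in $K_\mu$,
\[
\Regret(u)=\hO\Big(\mu T+\sqrt{T\big(D+D_\mu P(u)\big)}\Big).
\]
\end{lemma}

\begin{proof}
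Draw a tree for each $\mu$ and condition on the trees. Use batches of $B=2/\mu_0\le D$ rounds as tasks. The cost of a strategy is now its loss plus its movement within the batch, divided by $2B$. The families are the root learners of Lemma~\ref{lem:recursion}, and there are at most $L$ of them. A family whose tree has depth $h$ and root $v$ is given size $\max\{1,L^{43h}N_v/B\}$. By Lemma~\ref{lem:tree}, $B\bar N=\hO(D)$.

Fix $\mu$ and $u$. The learner for $\mu$ moves at most $\min\{1,8h\mu\}B$ within any batch. Let $\ell^*_t$ be this quantity plus the loss of $u$ in batch $t$, divided by $2B$. Let $c_t$ be $L^{43h}/B$ times the $\Delta_\cT$-length of the moves of $u$ that end in the batch. Then $(*)$ holds with a single segment. Theorem~\ref{thm:combine}(ii) bounds the regret, given the trees, by
\[
8h\mu T+\hO\Big(\sqrt{T\big(D+P_\cT(u)\big)}\Big)+T/B+2B+1 .
\]
The last three terms cover the moves between batches, the incomplete batch and the failure event. We have $T/B\le\mu T$ and $B\le\sqrt{2TD}$. Average over the trees using Jensen's inequality and Lemma~\ref{lem:tree}.
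\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:regret}]
Take $K_\mu=K$, and let $\mu_0$ be $(\kappa/T)^{1/3}$ rounded up to a power of two. The regret is at most $2T$, so we may assume that $\kappa P\le T$. Apply Lemma~\ref{lem:top} with $\mu$ equal to $(\kappa P/T)^{1/3}$ rounded up in the same way.
\end{proof}

\subsection{A Continuum of Arms with Lipschitz Losses}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $K_\mu=\{0,\mu,\ldots,1\}^d$. A subset with diameter $r$ and separation $s\ge\mu$ has at most $(2r/s)^d$ points, so $D_\mu\le2^{d+1}\mu^{-d}$. Let $\mu_0$ be $T^{-1/(d+2)}$ rounded up to a power of two. Then $\nu(K_\mu)\le T$ for large $T$.

Given $u$ and $\mu$, draw $\xi$ uniformly from $[0,1)$, and replace every coordinate $x$ of every $u_t$ by $\mu\max\{0,\lfloor x/\mu-\xi\rfloor\}$. This lowers each coordinate by at most $2\mu$, so the loss grows by at most $2\mu T$. The expected length of the new path is at most $dP$. Fix a $\xi$ for which the length is at most $dP$. Lemma~\ref{lem:top} gives
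\[
\Regret(u)=\hO\big(\mu T+T^{(d+1)/(d+2)}+\sqrt{\mu^{-d}PT}\big).
\]
We may assume that $P\le T$. Take $\mu$ to be $(P/T)^{1/(d+2)}$ rounded up to a power of two.
\end{proof}

\section{Lower Bounds}

Each proof gives a distribution over losses, so it suffices to consider deterministic learners.

\subsection{The cost of searching}

Fix $Z\subseteq K$ with $z\ge2$ points, separation $s$ and diameter $r$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:comp}]
Choose $Z$ so that $z(\lambda+s)/r\ge(\kappa+\lambda\nu)/2$. Use $m=\lfloor T/n\rfloor$ phases of $n=\lceil z(1+s/\lambda)\rceil$ rounds, followed by zero losses. In each phase, an independent uniform arm of $Z$ has loss $0$ and all other arms have loss $\lambda$. Then $\OPT\le mr$. The assumption on $T$ gives $T\ge2n/r$, and hence $mr\ge1$.

Given the earlier phases, the order in which the learner visits $Z$ is fixed until she finds the free arm. With probability at least $1/2$, that arm is not among the first $\lfloor z/2\rfloor\ge z/3$ in this order. In that case she either pays $\lambda+s$ for each of them, or never finds the free arm and pays $\lambda n$. So $\E[\Cost]\ge mz(\lambda+s)/6$, while $\OPT+1\le2mr$.
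\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:regret}]
We use two results for $z$ arms and $n$ rounds. There is a distribution over losses that forces expected regret $\frac1{20}\min\{n,\sqrt{zn}\}$ against the best fixed arm \cite[Theorem 5.1]{ACFS}. For $n\ge\max\{z,6\}$, there is one that forces $z^{1/3}n^{2/3}/(100\log_2n)$ when every switch, and the first round, costs $1$ \cite[Theorem 2]{DDKP}.

Let $B=\lceil1/s\rceil$, and average the second distribution for $nB$ rounds over batches of $B$ rounds. A learner with regret $R$ on these averages, under switching cost $s$, yields one with regret at most $BR+1$ in the original game. The first distribution forces regret at least $1/20$. So for $n\ge\max\{z,6\}$, one of the two forces regret $\Omega((sz)^{1/3}n^{2/3}/\log(nB))$ under switching cost $s$.

These bounds also hold on $K$ if the arms outside $Z$ get loss $1$. Indeed, replace each play outside $Z$ by the last arm of $Z$ played, or initially by the first one to be played. This increases neither the loss nor the movement.

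Now play independent copies on $m=\min\{T,\lceil P/r\rceil\}$ epochs of $n=\lfloor T/m\rfloor$ rounds. The best arms of the epochs form a path of length at most $(m-1)r\le P$. With $Z$ attaining $\nu$, the regret is $\Omega(\min\{T,\sqrt{\nu PT}\})$. This proves the claim if $\nu P\ge T/12$. Otherwise, let $Z$ attain $\kappa$. Then $P/r\le m\le2P/r$, so $n\ge Tr/(4P)\ge3z$. Also $B\le\nu\le T$. The regret is $\Omega((szm)^{1/3}T^{2/3}/\log T)$, and $szm\ge\kappa P$.
\end{proof}

\subsection{Hiding the time scale}

We use the following result of Jakobsen, S{\o}rensen and Conitzer \cite{JSC}. For every $n$ and $\eps>0$ there are bounded random integers $1\le t_1<\dots<t_n$ such that the subsequences $t_J$ and $t_{J'}$ are within total variation distance $\eps$ whenever $|J|=|J'|$.

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Measure costs in units of $1/k$. Let $m=k^2/4$ and $n=(k+1)m$, and draw times as above. Split $G_k$ into $k/2$ adjacent pairs, and choose a pair $a$ uniformly and independently. At each time $t_i$, called a \emph{request}, every arm has loss $1$ except for one arm of $a$. That arm alternates after every $m$ requests. All other rounds have zero losses. Thus $\OPT\le k$, and an $\alpha$-competitive algorithm has expected cost at most $2k\alpha$.

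A \emph{hit} is a round in which the learner observes loss $1$. For $J\subseteq[n]$, consider her trajectory when she is told of a hit in exactly the rounds $t_J$. Let $X(t_J)$ list the arms she plays in those rounds. Let $\phi_i(t_J)$ be the round of her $i$-th change of arm, or $\infty$ if there is none.

Call the times \emph{regular} if $\phi_i(t_J)\notin(t_{j+1},t_n]$ for all $i\le m$ and $J\subseteq[n-1]$, where $j=\max(J\cup\{0\})$. Comparing the index sets $J\cup\{j+1\}$ and $J\cup\{n\}$ gives
\[
\Pr\big(t_{j+1}<\phi_i(t_J)\big)-\Pr\big(t_n<\phi_i(t_J)\big)\le\eps .
\]
So the times are regular except with probability $2^nm\eps$.

Suppose that they are regular and that the cost is less than $m$. After each hit, and from the start, the learner then plays the same arm at every request up to and including the next hit. Hence the indices of her first hits are a function $J(x,a)$ of $a$ and the list $x$ of arms played at those hits. She can avoid at most $m$ consecutive requests, and only by playing an arm of $a$. There are $(k+1)m$ requests and fewer than $m$ hits, so at least $k$ hits occur on arms of $a$.

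Let $\mathcal X_a$ be the set of lists of length at most $m$ that end with their $k$-th entry from $a$, and for which $J(x,a)$ is defined. No list in $\mathcal X_a$ is a prefix of another. Therefore
\begin{align*}
\Pr(\text{regular},\ \Cost<m\mid a)
&\le\sum_{x\in\mathcal X_a}\Pr\big(X(t_{J(x,a)})=x\big)
\le k^{m+1}\eps+\sum_{x\in\mathcal X_a}\Pr\big(X(t_1,\ldots,t_{|x|})=x\big)\\
&\le k^{m+1}\eps+\Pr\big(X(t_1,\ldots,t_m)\text{ has at least $k$ entries from }a\big).
\end{align*}
The list in the last event does not depend on $a$. At most $m/k=k/4$ of the $k/2$ pairs can each contribute $k$ entries to it. For small $\eps$ it follows that $\Pr(\Cost<m)\le2/3$. Hence $2k\alpha\ge m/3$, that is, $\alpha\ge k/24$.
\end{proof}

\section{Online Pricing against Price Schedules}\label{sec:pricing}

We use the reduction of \cite{KLMa}, which rests on the random marking of \cite{DHK}. The new step is the comparison with a schedule.

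Cut the days into blocks of length $\bar\tau$, and let $n=\lceil T/\bar\tau\rceil$. Fill block $n$ with buyers of value zero. For $j\le n$ define
\[
\ell_j(x)=1-\frac1{\bar\tau}\sum_{t\in\text{block }j}x\,\mathbf 1\{x\le v_t\}.
\]
These losses are one-sided Lipschitz.

\begin{framed}
\noindent\textbf{Algorithm 3: pricing.} Start the algorithm of Theorem~\ref{thm:lip} with $d=1$ and horizon $n+1$. Draw fair bits $\xi_1,\ldots,\xi_{n+1}$, and call block $j$ \emph{marked} if $(\xi_j,\xi_{j+1})=(0,1)$. Post the price $x_j$ throughout block $j$, where $x_1=x_2$ is the first action of the algorithm. At the end of block $j$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item If $j$ is marked, report one minus the average payment of its buyers, and let $x_{j+2}$ be the next action of the algorithm.
\item Otherwise set $x_{j+2}=x_{j+1}$.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:pricing}]
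We may assume that $\bar\tau P\le T$. The price $x_{j+2}$ is known when block $j+1$ begins, so prices are announced in time. Marked blocks are never adjacent. For a marked block $j$, both $x_j$ and $x_{j+1}$ therefore equal the current action of the algorithm, and the reported loss is exactly $\ell_j(x_j)$.

Extend $p^*$ by repeating its last price. Let $u_j$ be its minimum over blocks $j$ and $j+1$, and let $o_j$ be its variation within these two blocks. Then $\sum_jo_j\le2P$. Also $|u_{j+1}-u_j|\le o_j+o_{j+1}$, so $P(u)\le4P$.

A buyer of block $j$ who buys under $p^*$ has value at least $u_j$ and pays at most $u_j+o_j$. A buyer of block $j$ with value at least $x_j$ pays our seller at least $x_j-|x_{j+1}-x_j|$. Consequently,
\[
\mathrm{Rev}(p^*)-\mathrm{Rev}(p)\le\bar\tau\sum_{j=1}^n\big(\ell_j(x_j)-\ell_j(u_j)+|x_{j+1}-x_j|\big)+2\bar\tau P .
\]
The price $x_j$ depends only on $\xi_1,\ldots,\xi_{j-1}$ and the seed of the algorithm. It is thus independent of whether $j$ is marked, an event of probability $1/4$. So the expectation of the sum is at most
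\[
4\,\E\Big[\sum_{j\text{ marked}}\big(\ell_j(x_j)-\ell_j(u_j)\big)+\sum_{j=1}^n|x_{j+1}-x_j|\Big].
\]
Given the bits, the algorithm faces a fixed sequence of losses, which we pad with zeros to length $n+1$. The path $u$, restricted to the marked blocks, has length at most $4P$. By Theorem~\ref{thm:lip}, the last expression is $\hO(P^{1/3}n^{2/3})$. Multiply by $\bar\tau$, and use $n\le2T/\bar\tau$ and $\bar\tau P\le(\bar\tau P)^{1/3}T^{2/3}$.
\end{proof}

\end{document}
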